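# Global Convergence of Policy Gradient Methods for Non-Markovian Reinforcement Learning with Any Constant Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a policy gradient method that learns its own memory from rewards can find an optimal policy in a non-Markovian decision process (NMDP). For the Agent State-Markov Policy Gradient (ASMPG) algorithm of Kar et al. (2026), only convergence to stationary points is known. We assume that the agent has enough states to hold some recursively updated sufficient statistic of the history, which it does not know. We prove that tabular softmax ASMPG with a vanishing log barrier then attains, in time average and almost surely, the optimal episodic return among all history-dependent policies. This holds for every constant stepsize and every initialization. It requires no spare memory, resets, coverage condition or predictive loss. The proof first shows that every policy is joined to an optimal one by a path along which the return never decreases. It then shows that the sampling noise of the gradient estimator follows such paths far more often than it leaves the optimum. The noise is essential: with exact gradients, or with small square-summable stepsizes, the same method fails on a problem with two agent states.

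## 1 Introduction

An agent whose observations and rewards depend on the whole past must decide both what to remember and what to do. A common approach trains the memory to predict the future (Subramanian et al., 2022). Kar et al. (2026) argue for training it on the return alone. Their Agent State-Markov (ASM) policies combine a stochastic memory update with a control rule, and their ASMPG algorithm applies REINFORCE to both. They prove convergence to stationary points. They also show that the ASM class contains an optimal policy whenever an *ideal* agent state dynamics exists. They leave open when the algorithm finds such a policy.

The difficulty is that the two components depend on each other. The control rule gains nothing from acting on information that the memory does not store. The memory gains nothing from storing information that the control rule ignores. This creates suboptimal local maxima, even when the memory is large enough. The problem is serious in practice, and predictive training has recently been proposed as a remedy (Baumgartner et al., 2026).

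In this work, we show that the condition under which an optimal ASM policy exists also lets ASMPG find it. Under this condition, every suboptimal local maximum lies on a plateau that has an exit. To reach the exit, an unused agent state must first become a copy of a used one and then take over some of its histories. Neither change increases the return. With a constant stepsize, sampling noise makes these changes.

### 1.1 Main contributions

**A landscape without spurious valleys.** If an ideal dynamics exists on the agent's state space, then every ASM policy is joined to a globally optimal policy by a path along which the return never decreases (Theorem 1). No overparameterization is needed.

**Global convergence for every constant stepsize.** With a log barrier of weight $\lambda$, the long-run suboptimality of ASMPG is at most $\exp(-c\sqrt{\log(1/\lambda)})$ almost surely (Theorem 2). A problem-independent schedule for $\lambda$ gives sublinear regret against the best history-dependent policy (Corollary 3). All parameters are updated together, from one on-policy episode at a time.

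**The role of noise and of the assumption.** Exact gradients and small Robbins–Monro stepsizes both fail on an instance covered by these theorems. The landscape theorem fails if we assume only that some ASM policy is optimal (Proposition 4).

### 1.2 Related work

Global convergence of softmax policy gradient is well understood in MDPs. It is known for exact gradients (Agarwal et al., 2021) and for REINFORCE with a log barrier (Zhang et al., 2021). The results closest to ours allow any constant stepsize, in bandits (Mei et al., 2024) and in finite-horizon MDPs (Robertson et al., 2025). All of them give the learner a Markov state.

Gradient methods for finite-state controllers go back to Meuleau et al. (1999). Aberdeen and Baxter (2002) observed that the memory gradient vanishes at symmetric controllers. Poupart et al. (2011) escape local optima by explicitly splitting controller nodes, an operation that also appears in our proof of Theorem 1. Guarantees for natural actor-critic with finite memory carry an error term for the information that the memory discards (Cayci et al., 2024). Müller and Montúfar (2022) construct monotone paths to the optimum in fully observed MDPs. To our knowledge, no earlier result gives global optimality for a policy gradient method that learns a memory no larger than a sufficient statistic in a general NMDP.

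The idea that neutral drift destabilizes inefficient equilibria comes from evolutionary game theory (Young, 1993; Kim and Sobel, 1995). A one-step ASM problem is a signaling game with common interests. For such games, Hu et al. (2011) study urn reinforcement, and Fox et al. (2013) prove that efficient signaling is stochastically stable under population dynamics. In stochastic stability analyses, random mutations are part of the model. Here the drift has to be derived from gradient noise, which degenerates near every deterministic policy.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max(u,0)$. The unit vector of coordinate $a$ is $\mathbf e_a$, and $\mathbf 1$ is the all-ones vector. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants.

## 2 Episodic non-Markovian decision process

We use the model of Kar et al. (2026). The observation set $\mathcal O$ and the action set $\mathcal A$ are finite, and an episode has $H$ steps. The first observation is $O_1\sim\mu$. After action $A_t$, the agent receives $r_t(O_{1:t},A_{1:t})$ and observes $O_{t+1}\sim p_t(\cdot\mid O_{1:t},A_{1:t})$. Let $R_{t:H}$ be the sum of the rewards from step $t$ onward. Let $J^\star$ be the maximum of $\mathbb E[R_{1:H}]$ over all history-dependent policies.

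We normalize the rewards so that $1\le R_{t:H}\le B$ for all $t$ and all trajectories. This can always be arranged by adding a constant to $r_H$. The constant changes neither the optimal policies nor the gradient, and it keeps the sampling noise from vanishing.

### 2.1 Agent state and ASM policies

Fix a finite set $\mathcal S$ of agent states, with $|\mathcal S|,|\mathcal A|\ge2$, and a dummy pair $(S_0,A_0)=(s_0,a_0)$. An ASM policy draws
$$S_t\sim\nu_t(\cdot\mid S_{t-1},A_{t-1},O_t),\qquad A_t\sim\phi_t(\cdot\mid S_t).$$
We denote its expected return by $J$.

**Assumption 1 (Ideal agent state dynamics).** There are maps $f_t:\mathcal S\times\mathcal A\times\mathcal O\to\mathcal S$ and functions $\bar r_t,\bar p_t$ with the following property. Let $Z_0=s_0$ and $Z_t=f_t(Z_{t-1},A_{t-1},O_t)$. Then, on every feasible history,
$$r_t(O_{1:t},A_{1:t})=\bar r_t(Z_t,A_t),\qquad p_t(\cdot\mid O_{1:t},A_{1:t})=\bar p_t(\cdot\mid Z_t,A_t).$$

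**Remark.** This is the condition in Appendix D of Kar et al. (2026). They allow a randomized update, but selecting one point from each of its supports gives a deterministic one. The learner knows none of $f_t,\bar r_t,\bar p_t$. The assumption covers environments driven by a hidden deterministic automaton, such as regular decision processes (Brafman and De Giacomo, 2019). It holds for every NMDP if $\mathcal S$ is as large as the set of histories.

We call each conditional distribution of an ASM policy a *row*, and its outcomes *arms*. A memory row $(t,s,a,o)$ has arms $\mathcal S$; for $t=1$ we keep only $(s,a)=(s_0,a_0)$. A control row $(t,s)$ has arms $\mathcal A$. Let $\mathcal X$ be the set of rows, let $n_x$ be the number of arms of row $x$, and let $n=\max_xn_x$. An episode visits each row at most once, so $J$ is affine in each row.

### 2.2 ASM policy gradient with a log barrier

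Row $x$ has logits $\theta_x\in\mathbb R^{n_x}$ and distribution $\pi_x=\operatorname{softmax}(\theta_x)$. We take each $\theta_x$ to have sum zero, which the updates preserve. Algorithm 1 is stochastic gradient ascent on
$$F_\lambda(\theta)=J(\theta)+\lambda\sum_{x}\frac1{n_x}\sum_a\log\pi_x(a).$$
It is episodic ASMPG with a log barrier, the type of regularizer that Kar et al. use in their experiments.

> **Algorithm 1: ASMPG with a log barrier**
>
> **Input:** stepsize $\alpha$, barrier weight $\lambda$, initial parameter $\theta_1$.
>
> For $k=1,2,\ldots$:
> 1. Play one episode with the parameter $\theta_k$.
> 2. If row $x$ was visited at step $t$ and drew arm $a$, set $g_x=R_{t:H}(\mathbf e_a-\pi_x)$. Otherwise set $g_x=0$.
> 3. For every row $x$, set $\theta_{k+1,x}=\theta_{k,x}+\alpha g_x+\alpha\lambda(\mathbf 1/n_x-\pi_x)$.

## 3 Global optimality of ASM policy gradient

### 3.1 The optimization landscape

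**Theorem 1 (No spurious valleys).** Suppose that Assumption 1 holds. Starting from any ASM policy, one can reach a policy of value $J^\star$ by changing one row at a time, never decreasing $J$, and changing each row at most five times. Linear interpolation therefore gives a continuous path to a global optimum along which $J$ is nondecreasing.

The proof is in Appendix A.

### 3.2 Convergence guarantees

**Theorem 2 (Global convergence of ASMPG).** Suppose that Assumption 1 holds, and fix any $\alpha>0$. There are $c,\lambda_0>0$, depending only on the NMDP, $|\mathcal S|$ and $\alpha$, such that for every $\lambda\in(0,\lambda_0]$ and every $\theta_1$,
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(J^\star-J(\theta_k)\big)\le\exp\Big(-c\sqrt{\log(1/\lambda)}\Big)\quad\text{almost surely}.$$
The expectation of this average satisfies the same bound for every $K\ge\lambda^{-2}(1+\|\theta_1\|_\infty)$.

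**Corollary 3 (Sublinear regret without tuning).** Suppose that Assumption 1 holds. Run Algorithm 1 with any $\alpha>0$ and any $\theta_1$, using $\lambda=2^{-j}$ for $4^j\le k<4^{j+1}$. Then, for some $c>0$,
$$\sum_{k=1}^K\big(J^\star-J(\theta_k)\big)=O\big(Ke^{-c\sqrt{\log K}}\big)\quad\text{almost surely}.$$

The proofs are in Appendices B–E. With $L=\log(1/\lambda)$, they compare two rates on the time scale $1/\lambda$.

*Reaching the optimum.* The barrier erases the rows of unused agent states, so a few fortunate samples can rewrite them. When two arms have equal value, the difference of their logits is nearly a martingale. It therefore crosses a range of length $L$ with probability about $1/L$. As a result, the whole path of Theorem 1 is followed with probability at least $\exp(-C\log^4L)$.

*Leaving the optimum.* The same drift continues at the optimum, where it can send histories to untrained agent states. We show that rows change one at a time. We also show that a change lasts only if the newly used states learn an optimal continuation. The probability of a lasting loss is at most $\exp(-c\sqrt L)$, which is much smaller.

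**Remark.** The constants depend on the instance, and learning must take time exponential in $H$ in the worst case. A combination lock satisfies Assumption 1 with two states, yet any algorithm needs order $|\mathcal A|^H$ episodes to open it.

### 3.3 The role of noise and of ideal dynamics

**Proposition 4.** Let $H=1$ and $|\mathcal S|=2$.

(a) There is an NMDP satisfying Assumption 1, with $J^\star=2$, for which the following holds for $\theta_1=0$ and every $\lambda>0$. Exact gradient ascent on $F_\lambda$ has $J(\theta_k)\le1.95$ for all $k$, whatever the stepsizes. Moreover, for every $\delta>0$, Algorithm 1 with stepsizes $\alpha_k$ has $\limsup_kJ(\theta_k)\le1.95$ with probability at least $1-\delta$, provided that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2$ is small enough.

(b) There is an NMDP in which an ASM policy attains $J^\star$, but $J$ has a suboptimal strict local maximum.

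The proof is in Appendix F. Part (a) shows that Theorem 2 cannot be obtained by approximating the iterates with a gradient flow.

## 4 Conclusion

If the agent's memory can hold a sufficient statistic, then rewards alone suffice for ASMPG to learn an optimal policy, at any constant stepsize. The variance of REINFORCE is what carries the iterates off suboptimal plateaus, so removing it can destroy the guarantee.

Our results concern time averages, tabular policies and episodic problems. We do not prove last-iterate convergence, and we do not claim that the rate is sharp. Stationary policies for discounted NMDPs remain open, since their return is no longer affine in each row.

## Appendix A. Results related to the landscape

A *table* $\sigma$ assigns an arm to every row, so it is a deterministic ASM policy. A row is *active* if $\sigma$ visits it with positive probability, and *dormant* otherwise. We write $\mathcal X(\sigma)$ for the set of active rows.

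**Proof of Theorem 1.** Since $J$ is affine in each row, we can replace the rows one at a time by best arms and obtain a table.

Call a table *aligned at $t$* if the pairs $(Z_t,S_t)$ of positive probability form the graph of an injective map. Suppose that the table is aligned at all times before $t$. Then each active memory row of time $t$ determines $Z_t$, which we call its *type*. These rows, their types and their probabilities depend only on earlier rows. By Assumption 1, the expectation of $R_{t:H}$ given the trajectory up to $S_t$ is a function $V(Z_t,S_t)$, and $V$ depends only on later rows.

*Merging.* For each type $z$, choose $s_z\in\arg\max_sV(z,s)$. Redirect every row of type $z$ to $s_z$. No such change decreases $J$.

*Splitting.* Suppose that two types $z\ne z'$ use the same state. There are at most $|\mathcal S|$ types, so some state $s'$ is used by none. The rows $(t,s')$ and $(t+1,s',\cdot,\cdot)$ are dormant. Overwrite them with the corresponding rows of $s_z$. Now $V(z,s')=V(z,s_z)$, so we can redirect the rows of type $z$ to $s'$ without changing $J$. Repeating this makes the table aligned at $t$. Each type is moved at most once, and each state is overwritten at most once.

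*Optimizing the control.* Once the table is aligned at all times, extend the injective maps to bijections $\iota_t$ of $\mathcal S$, with $\iota_0$ the identity. Every active memory row obeys
$$(t,\iota_{t-1}(z),a,o)\mapsto\iota_t(f_t(z,a,o)).$$
Impose this rule on the dormant memory rows too. Then $S_t=\iota_t(Z_t)$ whatever actions are taken. The process $Z_t$ is the state of an MDP whose optimal value is $J^\star$. For $t=H,\dots,1$, set each control row of time $t$ to an optimal action of this MDP. No change decreases $J$, because the later controls are already optimal.

Each row was changed at most once by each of rounding, overwriting, merging, redirecting and the last step. ∎

A *move* from $\sigma$ is a table $\rho$ with $J(\rho)\ge J(\sigma)$ that differs from $\sigma$ in exactly one row of $\mathcal X(\sigma)$. It may differ arbitrarily in dormant rows. Changes to dormant rows can be postponed until the next change to an active row. The proof above therefore gives the following property, which is our only further use of Assumption 1.

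**(M)** From every table, at most $5|\mathcal X|$ moves lead to a table of value $J^\star$.

## Appendix B. Properties of the iterates

### B.1 Setting

Fix $\alpha$, take $\lambda$ sufficiently small, and put
$$L=\log(1/\lambda),\qquad w=\sqrt L,\qquad m=(\log L)^2.$$
Constants $c,C>0$ may change from line to line and never depend on $\lambda$. We often use that $L^Ce^{-m/2}\to0$ and $m^2=o(w)$.

**Lemma B.1 (Bounded logits).** Let $\Theta$ be the set of parameters whose logits are all at least $-2L$. Algorithm 1 enters $\Theta$ within $1+2n\|\theta_1\|_\infty/(\alpha\lambda)$ episodes and never leaves it. On $\Theta$, we have $\|\theta\|_\infty\le2nL$.

*Proof.* If $\pi_x(a)\le\lambda/(4nB)$, then $\theta_x(a)$ increases by at least
$$\alpha\big(\lambda/n-(B+1)\pi_x(a)\big)\ge\alpha\lambda/(2n).$$
Otherwise $\theta_x(a)\ge\log\pi_x(a)>-L-\log(4nB)$, because the row has sum zero. In that case one update cannot take the logit below $-2L$. The last claim also follows from the zero sums. ∎

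The induction in Appendix D needs a slightly more general setting. A *game* is a finite random experiment that visits rows adaptively, each at most once, and pays a bounded total reward. Each visited row receives a return in $[1,B]$. This return differs from the total reward by an amount determined before the row draws its arm. An NMDP with ASM policies is a game.

In a game, $J^\star$ denotes the best value of a table, and $g_x$ is defined as in Algorithm 1. The value $J(\theta)$ is the mean value of a table whose rows are drawn independently from $\pi$. Write $J(\theta;x\to b)$ for the value when row $x$ is fixed to arm $b$. Conditioning on the arm drawn at $x$ gives
$$\mathbb E\,g_x(b)=\pi_x(b)\big(J(\theta;x\to b)-J(\theta)\big).\tag{1}$$
Here and below, one-step expectations are conditional on the past.

A *short run* of a game is an adapted sequence $\theta_{k+1}=\theta_k+\alpha g_k+\xi_k$ in which episode $k$ is played with $\theta_k$. It ends at a stopping time of at most $1/\lambda$ episodes, and it satisfies
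$$\|\theta_k\|_\infty\le2nL,\qquad\sum_k\|\xi_k\|_\infty\le e^{-m}.$$
We call $\xi_k$ the *perturbation*. Any $T_0=\lfloor e^{-m}/((1+\alpha)\lambda)\rfloor$ consecutive episodes of Algorithm 1 in $\Theta$ form a short run, with the barrier as the perturbation.

We use the following terms for a parameter $\theta$.

- The *leader* $\sigma$ is the table of largest logits, with ties broken in a fixed order. The other arms are *trailing*.
- The *depth* of an arm is the largest logit of its row minus its own logit.
- The *gap* of a row is the smallest depth of a trailing arm.
- The *level* $\ell(\theta)$ is the smallest gap in $\mathcal X(\sigma)$, or $\infty$ if this set is empty. We put $Q=e^{-\ell(\theta)}+\lambda$.
- The parameter is *$u$-good* if $J(\sigma)=J^\star$ and $\ell(\theta)\ge u$.

An episode is a *deviation* if a row of $\mathcal X(\sigma)$ draws a trailing arm. Dormant rows are visited only in deviations. Each active row is visited with probability at least $c$, and
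$$\mathbb P(\text{deviation})\le Ce^{-\ell(\theta)},\qquad|J(\theta)-J(\sigma)|\le Ce^{-\ell(\theta)}.\tag{2}$$

### B.2 Auxiliary lemmas

We often compare the true process with one in which some draws are *forced*. Consider an event on which all the prescribed draws occur. Its true probability is the forced expectation of its indicator times the product of the true probabilities of those draws.

**Lemma B.2 (Forcing).** Fix $\kappa\ge1$ and consider a short run.

(a) Suppose that a row starts with $\pi_x(a)\ge e^{-\kappa m}$ and draws $a$ at each of at most $e^{5m}$ consecutive visits. Then the product of the probabilities of these draws is at least $e^{-Cm^2}$.

(b) Suppose that $\pi_x(\rho(x))\ge e^{-\kappa m}$ for all $x\in\mathcal X(\rho)$. With probability at least $e^{-Cm^2}$, after $\lceil e^{4m}\rceil$ episodes either the run has ended, or the leader agrees with $\rho$ on $\mathcal X(\rho)$ and the level is at least $3m$.

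*Proof.* (a) Let $q=1-\pi_x(a)$ and $u=\log(\pi_x(a)/q)$. Each draw raises $u$ by at least $\alpha q$, and the perturbations change $u$ by at most $1$ in total. The visits with $u\le5m$ thus contribute at most $Cm$ to $\sum q$. The other visits contribute at most $1$. Since $u\ge-\kappa m-1$ throughout, we have $\log(1/\pi_x(a))\le Cmq$. Summing proves (a).

(b) Force all draws to follow $\rho$. With probability $1-o(1)$, either the run ends or every row of $\mathcal X(\rho)$ is visited at least $ce^{4m}$ times. While $u\le3m+1$, each visit raises $u$ by at least $ce^{-3m}$. So every such row ends with $u\ge3m$, and its gap is at least $u$. Part (a) bounds the cost of forcing. ∎

For two arms $a,b$ of a row $x$, abbreviate $\pi_a=\pi_x(a)$ and $\pi_b=\pi_x(b)$, and define
$$y=\theta_x(a)-\theta_x(b),\qquad\epsilon=1-\pi_a-\pi_b,\qquad\psi=\min_{b'\ne a,b}\big(\theta_x(a)+\theta_x(b)-2\theta_x(b')\big).$$
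We take $\psi=\infty$ if $n_x=2$. Every third arm has depth at least $(|y|+\psi)/2$, so
$$\epsilon\le ne^{-(|y|+\psi)/2}.\tag{3}$$
A gradient step in which $x$ draws $a$ or $b$ does not decrease $\psi$.

**Lemma B.3 (Two competing arms).** Suppose that, before a stopping time $\tau$ of a short run, row $x$ is visited with probability at least $c$ and $\epsilon\le e^{-m-|y|}$. Put $D=J(\theta;x\to a)-J(\theta;x\to b)$ and $Y=\alpha(g_x(a)-g_x(b))$. Then
$$\mathbb EY=2\alpha\pi_a\pi_bD+O(\epsilon),\qquad\mathbb EY^2\asymp\pi_a\pi_b\asymp e^{-|y|}.\tag{4}$$
If $D\ge0$ throughout, or $D\le0$ throughout, then $\mathbb E\sum_{k<\tau}e^{-|y_k|}\le CL^2$. Both claims remain true if draws of third arms are replaced by $a$.

*Proof.* The mean follows from (1). With return $R$, a draw of $a$ gives $Y=\alpha R(2\pi_b+\epsilon)$, and a draw of $b$ gives $Y=-\alpha R(2\pi_a+\epsilon)$. Third arms contribute $O(\epsilon)$ to both moments. This proves (4).

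If $D\ge0$, the expected increment of $(4nL+y)^2$ is at least $ce^{-|y|}-CL\,\mathbb E\|\xi_k\|_\infty$. This square is at most $CL^2$, so summing gives the claim. If $D\le0$, use $(4nL-y)^2$. ∎

A trailing arm $b$ of an active row $x$ is *promising* if $\mathbb E\,g_x(b)>e^{-m}Q$. By (1) and (2), no arm is promising at a $2m$-good parameter.

**Lemma B.4 (Holding a table).** Consider either a short run, or at most $\kappa L/\lambda$ episodes of Algorithm 1 in $\Theta$, with $\kappa$ fixed. Let $2m\le v\le L/4$, and let the initial level be at least $3v/2$. Let $\tau_v$ be the first time the level is at most $v$. Let $\tau$ be a stopping time such that no arm is promising before $\tau\wedge\tau_v$. Then, with $N=n|\mathcal X|$,
$$\mathbb E\sum_{k<\tau\wedge\tau_v}Q_k\le CL^2,\qquad\mathbb P(\tau_v>\tau)\ge c\,(v/L)^N.$$

*Proof.* Until $\tau_v$, the active rows and their leading arms do not change. Let $I$ be the set of their trailing arms.

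For $i\in I$, we have $\mathbb Eg_i\le e^{-m}Q$ and $\mathbb Eg_i^2\ge c\pi_i$. Also $\sum_{i\in I}\pi_i\ge(Q-\lambda)/n$. The expected increment of $\sum_{i\in I}(2nL-\theta_i)^2$ is therefore at least
$$c(Q-\lambda)-CLe^{-m}Q-CL\,\mathbb E\|\xi_k\|_\infty.$$
In both settings $\sum_k(\lambda+\|\xi_k\|_\infty)\le CL$. Summing proves the first claim.

For the second claim, let $d_i$ be the depth of arm $i$, and put
$$M=\prod_{i\in I}(d_i-v)_+,\qquad M_i=\prod_{j\ne i}(d_j-v)_+.$$
Let $Y_i$ be the change of $d_i$ in the gradient step. Each row of $g$ has sum zero, so $\mathbb EY_i\ge-Ce^{-m}Q$.

Without a deviation, all $Y_i$ are nonnegative, and the new product is at least $M+\sum_iY_iM_i$. In a deviation, $Y_i\le0$ in the rows that drew a trailing arm, and $0\le Y_i\le Ce^{-\ell}$ in the other rows. The inequality $\prod_i(1-t_i)_+\ge1-\sum_it_i$ for $t_i\ge0$ then shows that the new product is at least $M+\sum_iY_iM_i-CL^Ne^{-\ell}$. By (2), the gradient step therefore changes $M$ in expectation by at least $-CL^Ne^{-m}Q$.

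It remains to account for the perturbation. In a short run, it changes $M$ by at most $CL^Ne^{-m}$ in total. In the other setting, if $\ell\ge L/2$, the barrier multiplies $M$ by at least $1-C\lambda/L$. If $\ell<L/2$, it changes $M$ by at most $CL^N\lambda\le CL^Ne^{-m}Q$.

By the first claim, all additive errors sum to $o(1)$ in expectation. The multiplicative losses have product at least $c$. Hence
$$\mathbb EM_{\tau\wedge\tau_v}\ge c(v/2)^{|I|}-o(1).$$
Since $M\le(4nL)^{|I|}$ and $M_{\tau_v}=0$, the claim follows. ∎

**Lemma B.5 (Capture).** Let $4m\le s\le L$. Suppose that at the start of a short run some optimal table has probability at least $e^{-m}$ under $\pi$. With probability at least $e^{-Cm^2}$, the run ends or becomes $s$-good within $e^{s+m}$ episodes.

Consequently, in any short run, the expected number of episodes that satisfy this hypothesis before the first $s$-good time is at most $e^{s+Cm^2}$.

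*Proof.* Apply Lemma B.2(b), and then Lemma B.4 with $v=2m$. By Markov's inequality, with further probability at least $L^{-C}$ the level stays above $2m$ and $\sum_kQ_k\le e^{m/2}$. On this event, at most $e^{s+m/2}$ further episodes have level below $s$.

For the last claim, start a trial of $e^{s+m}$ episodes whenever the hypothesis holds and no trial is in progress. The expected number of trials is at most $e^{Cm^2}$. ∎

## Appendix C. Reaching the optimum

In this appendix we consider Algorithm 1 in $\Theta$. Let $\sigma$ be the leader, and let $\rho$ be a move that changes the active row $x$ from arm $a$ to arm $b$. We say that $\rho$ is *available* if
$$\ell(\theta)\ge2m,\qquad\pi_x(b)\ge e^{-2m}Q,\qquad\pi_z(\rho(z))\ge e^{-2nm}\ \text{ for all }z\notin\mathcal X(\sigma).$$
We say that $\rho$ is *installed* if the leader agrees with $\rho$ on $\mathcal X(\rho)$ and the level is at least $3m$.

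**Lemma C.1.** An available move is installed within $1/\lambda$ episodes with probability at least $e^{-Cm^2}$.

*Proof.* Put $v=\log(1/Q)$, so that $v\le\min(\ell,L)$. If $v\le12m$, Lemma B.2(b) applies directly. Assume $v>12m$. Initially,
$$v\le y\le v+2m,\qquad\psi\ge2\ell-y\ge v-2m.$$

Force every row other than $x$ to follow $\rho$, and replace draws of third arms at $x$ by $a$. The two stages below together last at most $e^{v-8m}$ episodes. They therefore lie in a short run, and $\psi\ge v-3m$ throughout.

*Stage 1.* This stage ends when $y\le v-10m$. Until then, (3) gives $1-\pi_a\le Ce^{-v+10m}$. In $\lceil e^{v-11m}\rceil$ episodes without a draw of $b$, the value of $y$ thus rises by at most $Ce^{-m}$. Arm $b$ is drawn within that many episodes with probability at least $ce^{-13m}$, and each such draw lowers $y$ by at least $\alpha$. So $O(m)$ consecutive successes complete the stage. This has probability at least $e^{-Cm^2}$.

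*Stage 2.* Stop when $y\le0$, when $y\ge v-9m$, or when the sum of $e^{-|y_k|}$ over this stage exceeds $L^4$. By (3), $\epsilon\le ne^{-3m-y}$. Lemma B.3 applies with $D=J(\sigma)-J(\rho)\le0$.

Thus $y$ is a supermartingale up to a total error of $o(1)$. It starts at least $m$ below the upper boundary and stays above $-C$. By optional stopping, it exits at the upper boundary with probability at most $1-2/L$. By Lemma B.3 and Markov's inequality, the sum or the number of draws of $b$ exceeds $L^4$ with probability $O(L^{-2})$. Hence, with probability at least $1/L$, the stage ends with $y\le0$ after at most $L^4$ draws of $b$.

*Cost of forcing.* On the successful event, the trailing arms of $\mathcal X(\sigma)\setminus\{x\}$ have total probability at most $Ce^{-\ell}e^{v-8m}=o(1)$ over both stages. Third arms of $x$ also have total probability $o(1)$. Dormant rows are visited only when $b$ is drawn, so Lemma B.2(a) applies to them. Forcing therefore costs a factor of at least $e^{-Cm^2}$.

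At the end of Stage 2, every arm of $\rho$ has probability at least $e^{-3nm}$. Lemma B.2(b) completes the proof. ∎

**Proposition C.2.** Suppose that (M) holds. From any parameter in $\Theta$, Algorithm 1 becomes $L/2$-good within $CL/\lambda$ episodes with probability at least $e^{-Cm^2}$.

*Proof.* Suppose that $\sigma$ is installed and that $\rho$ is a move from $\sigma$, changing row $x$ to arm $b$. We first show that, with probability at least $L^{-C}$, either $\rho$ or a move of value greater than $J(\sigma)$ becomes available within $CL/\lambda$ episodes. Let $T=\lceil10n^2L/(\alpha\lambda)\rceil$, and let $\tau$ be the first such time, capped at $2T$.

*No arm is promising before $\tau$ while the level exceeds $2m$.* Suppose that arm $b'$ of row $x'$ is promising. Since $\pi_{x'}(b')\le Q$, (1) gives
$$\pi_{x'}(b')\ge e^{-2m}Q,\qquad J(\theta;x'\to b')-J(\theta)\ge e^{-m}.$$
Draw a table from $\pi$ with $x'$ fixed to $b'$. By (2), its mean value is at least $J(\sigma)+e^{-m}/2$. It differs from $\sigma$ on $\mathcal X(\sigma)\setminus\{x'\}$ with probability at most $Ce^{-2m}$. So it is a move of value greater than $J(\sigma)$ with probability at least $ce^{-m}$. One such move has probability at least $e^{-2m}$, and it is available.

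By Lemma B.4, (2) and Markov's inequality, the following event has probability at least $L^{-C}$: up to $\tau$, the level exceeds $2m$, and both $\sum_kQ_k$ and the number of deviations are at most $e^{m/2}$. We claim that $\tau<2T$ on this event. Suppose otherwise.

*The dormant rows are erased.* While a dormant logit is at most $-m$, the barrier raises it by at least $\alpha\lambda/(2n)$ per episode. During such episodes, gradient steps lower it by at most $\alpha Be^{-m}e^{m/2}$ in total. From time $T$ onward, all dormant logits are therefore at least $-m-C$. Since rows have sum zero, all dormant arms then have probability at least $e^{-2nm}$.

*Arm $b$ cannot stay rare.* Since $\rho$ is never available, we must have $\pi_x(b)<e^{-2m}Q$ throughout $[T,2T)$. These probabilities sum to at most $1$. So $\theta_x(b)$ rises by at least $\alpha\lambda T/n-C>4nL$, contradicting Lemma B.1. This proves the claim.

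By Lemma C.1, with probability at least $e^{-Cm^2}$ we install either $\rho$ or a table strictly better than $\sigma$.

To finish, install the initial leader using Lemma B.2(b), and follow a sequence of moves given by (M). Whenever a strictly better table is installed instead, start a new sequence from that table. There are finitely many table values, so a bounded number of steps installs an optimal table. Then apply Lemma B.5 with $s=L/2$. ∎

## Appendix D. Staying at the optimum

A single arm of neutral value can drift up to its leader. The next lemma will show that two arms rarely do so together. It is a discrete analogue of the fact that planar Brownian motion is neighborhood recurrent, whereas a pair of independent copies is transient.

**Lemma D.1 (Pairs).** For all $c_0,C_0>0$ there are $\eta,\delta>0$ with the following property. Let $u,u'\in\mathbb R$ and $\beta>0$, and put $r=\beta e^{-u}$ and $r'=\beta e^{-u'}$. Suppose that
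$$|Y|\le C_0,\qquad\mathbb EY\ge-\delta r,\qquad c_0r\le\mathbb EY^2\le C_0r.$$
Suppose that $Y'$ satisfies the same bounds with $r'$, and that $\mathbb E|YY'|\le\delta(r+r')$. Then $\Phi(u,u')=(e^u+e^{u'})^{-\eta}$ satisfies
$$\mathbb E\,\Phi(u+Y,u'+Y')\le\Phi(u,u').$$

*Proof.* Let $p=e^u/(e^u+e^{u'})$, $p'=1-p$ and $G=\log(pe^Y+p'e^{Y'})$. The three numbers $pr$, $p'r'$ and $pp'(r+r')$ are equal; call their value $z$. Since the increments are bounded, Taylor's theorem gives
$$G\ge pY+p'Y'+c\,pp'(Y-Y')^2,\qquad|G|\le C(p|Y|+p'|Y'|).$$
For small $\delta$, it follows that $\mathbb EG\ge cz$ and $\mathbb EG^2\le Cz$. For small $\eta$, we obtain $\mathbb Ee^{-\eta G}\le1-\eta cz+C\eta^2z\le1$. ∎

**Proposition D.2 (Stability).** Fix a game and $\gamma>0$. There is $c>0$ such that the following holds for all large $L$. Let $\gamma L\le\ell_0\le L/2$ and $u\ge\ell_0$, and let a short run start $\ell_0$-good. With probability at least $1-e^{-cw}$, at most $e^{u+w}$ of its episodes start from a parameter that is not $u$-good.

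*Proof.* We use induction on the number of rows, for all $\gamma$ at once. With no rows there is nothing to prove.

Put
$$\ell_j=\ell_0-j(n+13)w,\qquad j_{\max}=\Big\lfloor\frac{\ell_0}{2(n+13)w}\Big\rfloor.$$
Then $j_{\max}\asymp w$, and $\ell_j\ge\ell_0/2$ for $j\le j_{\max}$.

We divide the run into rounds. Round $j$ starts $\ell_j$-good, with a leader $\sigma$. It begins with a *rest*, which lasts until the level is at most $\ell_j/2$. It continues with an *excursion*, which lasts until the parameter is $\ell_{j+1}$-good. All stopping times are capped by the end of the run. Fix $j<j_{\max}$ and write $h=\ell_{j+1}$.

**Step 1: At the end of a rest, only one arm has approached its leader.** By Lemma B.4, the rest has $\mathbb E\sum_kQ_k\le CL^2$. By the same lemma, it lasts until the end of the run with probability at least $c$. Since $\sigma$ is optimal, (1) and (2) show that during the rest every trailing arm of an active row satisfies
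$$\mathbb E\,g_x(b)\le Ce^{-\ell_j/2}\pi_x(b).\tag{5}$$

First consider two trailing arms $b,b'$ of one active row. Apply Lemma D.1 to $-\theta_x(b)$ and $-\theta_x(b')$, with $r=\pi_x(b)$ and $r'=\pi_x(b')$. The condition on the means follows from (5). The second moments are of orders $r$ and $r'$, and the mixed moment is $O(rr')$. Perturbations change $\Phi$ by a bounded total factor.

By the maximal inequality for nonnegative supermartingales, except with probability $Ce^{-\eta w}$, the minimum of every such pair of logits stays below its initial value plus $w$. It follows that, for every $i\ge2$, the $i$-th largest trailing logit stays below its initial value plus $w$. Indeed, among any $i$ trailing arms there is one that started no higher than the initial $i$-th largest.

Compute $\psi$ for the leader and the runner-up of a row. It starts at $\ell_j$ or above. Row sums are preserved up to the perturbation, so throughout the rest
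$$\psi\ge\ell_j-(n+1)w=h+12w.\tag{6}$$

Next consider two active rows, while (6) holds. If a row has gap at most $h+10w$, its runner-up exceeds all third arms by at least $w$, so it remains the runner-up after the next step. While both gaps are at most $h+10w$, Lemma D.1 therefore applies to the two gaps, with $\beta=1$. The means are again controlled by (5), and the mixed moment is $O(rr')$.

Start an attempt whenever both gaps are at most $h+10w-1$, and end it when one exceeds $h+10w$. The larger gap starts each attempt above $h+10w-C$. So an attempt brings both gaps below $h+9w$ with probability at most $Ce^{-\eta w}$. Each attempt requires a new deviation, so the expected number of attempts is at most $CL^2$.

Hence, except with probability $e^{-cw}$, an excursion starts in the following position. One row $x$ has gap in $[\ell_j/2-C,\ell_j/2]$ and satisfies (6). All other active rows have gap at least $h+9w$. Let $a$ and $b$ be the leader and the runner-up of $x$.

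**Step 2: The other active rows stay fixed.** Stop the excursion early if $y\le-h-3w$, if $\sum_ke^{-|y_k|}$ exceeds $e^w$, or if $x$ draws a third arm. Force the rows of $\mathcal X(\sigma)\setminus\{x\}$ to follow $\sigma$. Their gaps, and $\psi$, can then fall only through the perturbation.

If $y\ge h$, the parameter is $h$-good and the excursion is over. Thus $|y|\le h+3w$ until we stop, and we stop within $2e^{h+4w}$ episodes. The forcing therefore changes the law of the stopped excursion by at most $Ce^{-5w}$ in total variation. We work with the forced law for the rest of the excursion.

By (3), $\epsilon\le e^{-4w-|y|}$. So a third arm is drawn with probability at most $2e^{-3w}$. With $x$ fixed to $a$, the forced policy has value $J^\star$, so $D_k\ge0$. By Lemma B.3,
$$\mathbb E\sum_ke^{-|y_k|}\le CL^2.\tag{7}$$
The sum thus exceeds $e^w$ with probability at most $e^{-w/2}$. It remains to show that $y$ is unlikely to reach $-h-3w$.

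**Step 3: The dormant rows play a smaller game.** Let $\mathcal G'$ be the game obtained by fixing $\mathcal X(\sigma)\setminus\{x\}$ to $\sigma$, fixing $x$ to $b$, and conditioning on a visit to $x$. Its rows are those outside $\mathcal X(\sigma)$, so it has fewer rows. Only finitely many such games arise.

Call an episode a *$b$-episode* if $x$ is visited and draws $b$. The rows of $\mathcal G'$ are visited only in $b$-episodes, and only after this draw. Their logits at the starts of successive $b$-episodes therefore form a short run of $\mathcal G'$. The perturbations of the intervening episodes are included in $\xi$.

Choose $\Delta>0$ such that every suboptimal table has value at most $J^\star-\Delta$. If no table of $\mathcal G'$ yields the value $J^\star$ in the original game, then $D_k\ge\Delta$ always, and we set $k^\star=\infty$. Otherwise, let $k^\star$ be the first $b$-episode at whose start the run of $\mathcal G'$ is $h/2$-good.

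If $D_k<\Delta/2$, a table of $\mathcal G'$ drawn from $\pi$ is optimal with probability at least $1/2$. The hypothesis of Lemma B.5 then holds. Episode $k$ is a $b$-episode with probability at least $c\pi_b$. Hence
$$\mathbb E\sum_{k\le k^\star}\pi_b\,\mathbb 1\{D_k<\Delta/2\}\le e^{h/2+Cm^2}.\tag{8}$$

**Step 4: Arm $b$ does not take over before its continuation is optimal.** By (4), there is a constant $\eta'\in(0,1/4]$ such that
$$\mathbb Ee^{-\eta'Y}\le1+C\pi_a\pi_b\,\mathbb 1\{D_k<\Delta/2\}.$$
Apply optional stopping to $e^{-\eta'y}$, which starts below $1$. The probability that $y$ reaches $-h$ by the end of episode $k^\star$ is at most
$$Ce^{-\eta'h}\Big(1+\mathbb E\sum_{k\le k^\star}e^{-\eta'y_k}\pi_a\pi_b\,\mathbb 1\{D_k<\Delta/2\}\Big).$$
By (7), the terms with $y_k>-3h/4$ contribute at most $CL^2e^{3\eta'h/4}$ to the expectation. For the other terms, $e^{-\eta'y}\pi_a\le e^{(1-\eta')y}\le e^{-9h/16}$, so by (8) they contribute $o(1)$. The probability is therefore at most $e^{-cL}$.

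**Step 5: If arm $b$ takes over later, the new leader is optimal.** Apply the induction hypothesis to the run of $\mathcal G'$ from $k^\star$, with initial level $h/2\ge\gamma L/4$ and target level $h$. Except with probability $e^{-cw}$, at most $e^{h+w}$ later $b$-episodes start with this run not $h$-good.

Apart from the perturbation, $y$ decreases only in $b$-episodes. When $y<0$, each of these lowers it by at most $Ce^{y}$. To fall from $-h-2w$ to $-h-3w$ thus takes at least $ce^{h+2w}$ $b$-episodes that start with $y\le-h-2w$. At the start of one of them, the run of $\mathcal G'$ is $h$-good. The whole parameter is then $h$-good, so the excursion ends before $y$ reaches $-h-3w$.

**Step 6: Summing over rounds.** We have shown that, except with probability $e^{-cw}$ per round, each excursion ends within $2e^{h+4w}\le e^{\ell_0}$ episodes. Each rest is the last one with probability at least $c$. So round $j_{\max}$ is reached with probability at most $e^{-cw}$.

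During a rest, an episode that is not $u$-good has $Q_k\ge e^{-u}$. The expected number of such episodes is at most $CL^2e^u$ per round. A union bound and Markov's inequality complete the induction. ∎

## Appendix E. Convergence results

**Proof of Theorem 2.** Let $c_2$ be the constant of Proposition D.2 for $\gamma=1/2$. Put $c_1=c_2/2$ and $W=\lceil e^{c_1w}/\lambda\rceil$. Consider a window of $W$ episodes that starts anywhere in $\Theta$.

Its first $We^{-c_1w/2}$ episodes contain at least $e^{c_1w/2}/(CL)$ trials of Proposition C.2. Since $m^2=o(w)$, the parameter becomes $L/2$-good during these episodes, except with probability $e^{-w}$.

From that time, apply Proposition D.2 with $\ell_0=u=L/2$ to a block of $T_0$ episodes. Except with probability $e^{-c_2w}$, at most $e^{L/2+w}<T_0/4$ of them are not $L/2$-good. Start the next block at the first $L/2$-good time in the second half of this block, and repeat.

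At most $Ce^{c_1w+m}$ blocks cover the window. With probability at least $1-e^{-cw}$, none of them fails, and then all but a fraction $e^{-cw}$ of the window is $L/2$-good. By (2), an $L/2$-good parameter has suboptimality at most $Ce^{-L/2}$. Uniformly over the starting point in $\Theta$, we obtain
$$\mathbb E\,\frac1W\sum_{k\in\text{window}}\big(J^\star-J(\theta_k)\big)\le e^{-cw}.\tag{9}$$

After the iterates enter $\Theta$, divide time into consecutive windows. The strong law for bounded martingale differences turns (9) into the almost sure claim. For the claim in expectation, Lemma B.1 shows that the initial segment and the last incomplete window form a fraction $O(\sqrt\lambda)$ of the $K$ episodes. This is absorbed by decreasing $c$. ∎

**Proof of Corollary 3.** By the proof of Lemma B.1, for small $\lambda$ no logit falls below the minimum of its current value and $-2L$. Every sufficiently late epoch $j$ therefore starts in its own set $\Theta$.

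Epoch $j$ has $3\lambda^{-2}$ episodes, so it contains at least $\lambda^{-1/2}$ windows. By (9) and the Azuma–Hoeffding inequality, its average suboptimality exceeds $3e^{-cw}$ with probability at most $\exp(-\lambda^{-1/4})$. These probabilities are summable in $j$. By the Borel–Cantelli lemma, the regret of epoch $j$ is almost surely $O(4^je^{-c\sqrt j})$. Summing over $j\le\log_4K$ proves the claim. ∎

## Appendix F. Counterexamples

**Proof of Proposition 4(a).** Let $O_1$ be uniform on $\{0,1\}$, and let $\mathcal A=\{0,1,\mathrm{safe}\}$. A guess $a\in\{0,1\}$ pays $1+\mathbb 1\{a=O_1\}$, and the safe action pays $1.95$. Assumption 1 holds with $Z_1=O_1$, and $J^\star=2$.

The function $F_\lambda$ is invariant under swapping the two agent states. It is also invariant under swapping the two observations together with the two guesses. The parameters fixed by both symmetries form a line through $0$. On this line the memory is uniform, each guess has the same probability $p$ in both states, and $J=1.95-0.9p$. Exact gradient ascent stays on the line, which proves the first claim.

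On the line, $F_\lambda$ is strictly concave in $p$. The gradient flow from $0$ thus converges to the maximizer $\theta^\circ$ on the line. At this point,
$$0.9=\frac{4\lambda}3\Big(\frac1p-\frac1{1-2p}\Big),\qquad\text{so}\quad p\le1.5\lambda.$$
By symmetry, $\theta^\circ$ is a critical point of $F_\lambda$.

Perturb the two probabilities $\nu_1(1\mid o)$ by $u\in\mathbb R^2$, and perturb the guess probabilities in state $s$ by $v_s\in\mathbb R^2$. The matrix of guess rewards relative to the safe action has entries $0.05$ and $-0.95$, and has norm $1$. The second-order change of $F_\lambda$ is therefore at most
$$\sum_{s=1}^2\Big(\tfrac12\|u\|\|v_s\|-\lambda\|u\|^2-\frac{\|v_s\|^2}{13.5\lambda}\Big).$$
This is negative definite, because $1/4<4/13.5$. So $\theta^\circ$ is asymptotically stable for the gradient flow.

The rest is the standard lock-in argument (Borkar, 2008, Chapter 4). Put $V=\sum_k\alpha_k^2$. By Doob's inequality, all partial sums of $\alpha_k(g_k-\nabla J(\theta_k))$ have norm at most $V^{1/4}$, except with probability $C\sqrt V$. On this event, Gronwall's inequality keeps the iterates close to the flow over every time interval of a fixed length, with an error that tends to zero with $V$. For small $V$, the iterates therefore enter, and never leave, a neighborhood of $\theta^\circ$ on which $J<1.95$. ∎

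**Proof of Proposition 4(b).** Let the observation consist of two independent uniform bits. An action names one of the bits and guesses its value. Every action pays $1$. A correct guess adds $1$ for the first bit and $0.9$ for the second.

Storing and reporting the first bit attains $J^\star=2$. Storing and reporting the second bit has value $1.9$, and changing any single row of this table strictly lowers its value. All feasible directional derivatives are therefore negative, so this table is a strict local maximum. ∎
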